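# How Much Money Do Federated Bandits Need? Vanishing Subsidies and the Price of Client Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated bandit server can reward its clients with information or with money. Existing mechanisms for the linear contextual setting price information by a determinant ratio, assume that clients pull the prescribed arms, and pay for whatever incentive is missing. We ask how much money is needed when each client minimizes its own regret plus upload costs, and may skip exploration, withhold rewards after seeing them, or leave.

With $N$ clients, dimension $d$ and horizon $T$, almost none is needed. For every prior, every activation schedule and every $\delta\in(0,1]$, there is an exact Bayes–Nash equilibrium with total expected payment at most $\delta$ and regret $\tilde O(d\sqrt T\log(e/\delta))$. With no money at all, the optimal worst-case regret over long horizons is $\tilde\Theta(dW)$. Here $W$ measures the turnover of the schedule: it is about $\sqrt T$ when clients are present together and $\sqrt{NT}$ when they come one after another. Both upper bounds include upload costs and hold up to an additive term polylogarithmic in $T$.

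## 1 Introduction

In federated bandit learning, clients pool observations through a server. For linear contextual bandits, occasional communication lowers total regret from $\tilde O(d\sqrt{NT})$ to the centralized rate $\tilde O(d\sqrt T)$ (Wang et al., 2020; Li and Wang, 2022; He et al., 2022a).

Wei et al. (2023) observed that clients who bear a cost for sharing need a reason to share. Their server first offers other clients' data. This exchange can stall before the server has enough data to attract anyone, so it also offers money. Their guarantee on total payment is $O((1+c_{\max})N^2d\log T)$, where $c_{\max}$ is the largest sharing cost. The underlying question remains: when is data a sufficient incentive, and how much money does it take to end the deadlock?

An answer needs the actual value of data to a client. The determinant ratio used in that work counts information about arms the client will never face, and it is positive even in the client's last round. A client that weighs the cost of uploading will also weigh the cost of exploring. We therefore study the full dynamic game, in which clients choose both arms and uploads.

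This raises three difficulties. First, the clients who can explore a direction need not be those who later benefit from it. Second, each recommendation teaches the client something and improves its option of leaving. Third, a client decides whether to upload after seeing its rewards, so the server's sample is selected on the noise. We overcome these and obtain two results.

- **A vanishing budget is always sufficient** (Theorem 7). An expected payment of $T^{-100}$, in total over all clients and rounds, supports the centralized regret rate in exact equilibrium. No constant depends on the prior.
- **Without money, turnover determines regret** (Theorems 4 and 5). For each schedule we give bounds that match up to logarithmic factors over long horizons. Data alone is sufficient exactly when $W=\tilde O(\sqrt T)$. The lower bound applies to every mechanism, even when uploads are free.

These are existence results. The mechanism solves a finite linear program that depends on the prior, and we do not claim that it can be computed efficiently.

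## 2 Related Work

**Federated Bandit Learning.** The protocols cited above assume cooperative clients and trigger communication by the growth of a Gram matrix, as we do. He et al. (2022a) point out that a server's data need not follow the natural filtration, a problem that strategic withholding makes worse. Our learner borrows uncertainty weighting from He et al. (2022b) and the potential analysis of online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001).

**Incentivized Federated Learning.** Wei et al. (2024) make cost reports truthful in each communication round, with arm selection still prescribed. Pavamana and Singh (2026) price information in multi-armed bandits but take sharing as given. Karimireddy et al. (2022) and Hakim et al. (2026) use access to data as the incentive in static problems.

**Strategic Exploration.** Free riding on exploration goes back to Bolton and Harris (1999). Hörner et al. (2022) show how to overcome it in symmetric two-armed games. The work closest to our payment-free theorem is Barnea et al. (2026). They sustain collaboration without money among agents who face the same arms, act in every round, and share verifiable data at no cost. We allow different arm sets, arbitrary schedules and costly uploads.

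For agents who act once, a principal can hide exploration inside recommendations (Kremer et al., 2014; Mansour et al., 2015; Sellke and Slivkins, 2021). Those guarantees depend on the prior and fail when some arm cannot be explored. Shi et al. (2021) obtain almost free best-arm identification from many diverse agents who run UCB. Our clients instead best-respond to the mechanism.

Our use of duality follows Hart and Schmeidler (1989) and Myerson (1997), in the sequence form of von Stengel (1996). The levels in Appendix B resemble the increasing Pareto weights of Marcet and Marimon (2019).

## 3 Preliminaries

### 3.1 Federated Bandit Learning

In round $t\in[T]$, client $i_t\in[N]$ is active. The *schedule* $i_1,\dots,i_T$ is fixed and known, and client $i$ has $T_i\ge1$ rounds. An *instance* consists of:

- a finite set $\mathcal X$ in the unit ball of $\mathbb R^d$;
- a common prior on $(\theta,\mathcal A_1,\dots,\mathcal A_T)$, with $\|\theta\|\le1$ and $\emptyset\ne\mathcal A_t\subseteq\mathcal X$;
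- for each $(x,\theta)$, a reward distribution with mean $x^\top\theta$ on a fixed finite subset of $[-1,1]$.

The active client picks $x_t\in\mathcal A_t$ and receives a freshly drawn reward $y_t$. Its regret is $r_t=\max_{x\in\mathcal A_t}(x-x_t)^\top\theta$.

The prior is arbitrary, so any fixed sequence of arm sets is allowed. Finiteness only serves to make the game finite. No bound depends on the number of arms or reward values.

### 3.2 Incentivized Federated Bandits

In each round, the server and the active client see $\mathcal A_t$, and the server sends the client a private message. The client pulls an arm, sees the reward, and decides whether to upload. An upload costs client $i$ a known amount $c_i\ge0$ and shows the server its history. As in Wei et al. (2023), downloads are free, and data can be withheld but not forged. We count uploads and do not bound the number of scalars sent.

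After round $T$ the server makes nonnegative payments. The *loss* of client $i$ is
$$C_i=\sum_{t:i_t=i}r_t+c_i\cdot\#\{\text{uploads by }i\}.$$
Its *net loss* is $C_i$ minus its payment. The *social cost* is $\mathbb E\sum_iC_i$, which is at least the total Bayesian regret.

A *mechanism* is a distribution over a deterministic server protocol and one pure strategy per client. The server commits to it, draws from it, and privately recommends to each client its strategy.

**Definition 1 (Equilibrium).** A mechanism is an *equilibrium* if no client can lower its expected net loss by playing some other function of its recommendation while the others follow theirs.

This is exact Bayes–Nash equilibrium. In particular, at every history of positive probability, a client uploads only if the information and money still to come are worth the cost. That is the individual rationality of Wei et al. (2023), with the determinant ratio replaced by the actual value of data.

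**Definition 2 (Optimal Cost and Sufficiency).** Fix $d$, the schedule and the costs. Let $\mathrm{OPT}(\delta)$ be the supremum over instances of the infimum social cost of an equilibrium with total expected payment at most $\delta$. The budget $\delta$ is *sufficient* if $\mathrm{OPT}(\delta)=\tilde O(d\sqrt T+\Gamma)$, with $\Gamma$ defined below.

Throughout, we write
$$b=2T(1+c_{\max}),\qquad \iota=\log(2Nb),\qquad H=d\iota,\qquad \varepsilon=\frac1{(N+\sqrt d)\iota},$$
$$\Gamma=\Big(1+\frac{2H}\varepsilon\Big)\sum_i(2+c_i)=O\Big(d(N+\sqrt d)\,\iota^2\sum_i(1+c_i)\Big).$$
Note that $0\le C_i\le b$, $\iota\ge1$ and $2\varepsilon\le1$. The notation $O$ hides absolute constants, and $\tilde O$ also hides powers of $\iota$.

## 4 Methodology

By the minimax theorem, it is enough to design one mechanism against each fixed profile of deviations. Appendix B turns such a profile into *ranks*, which record how strongly a client has been pushed to leave. Data of high rank may be missing when a client of low rank needs advice. The incentive problem thus becomes a learning problem: achieve low regret while serving each client only from data of at most its own rank.

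### 4.1 A General Framework: The Rank-FedUCB Algorithm

An *instruction* names an arm and says whether to upload. Upload requests split a client's rounds into *sessions*. A *checkpoint* is a client history in which every message was an instruction, every instruction was obeyed, and a session has just closed.

A *ranking* $q_i$ maps the checkpoints of client $i$ to $[0,\infty]$ and is nondecreasing along histories. It may depend on rewards in any way. The rank of a session is that of its closing checkpoint. The rank $q(t)$ of a round is that of the client's previous session, or $0$ if there is none. The *obedient run* is the execution of Algorithm 1 in which everyone obeys.

> **Algorithm 1: Rank-FedUCB.** Parameters $\alpha_i>0$. Initially $G_i=I/N$. In round $t$, with $i=i_t$:
>
> 1. Set $\hat\theta_t=G_i^{-1}\sum_sz_s\hat y_{s,t}$, summing over the rounds $s$ in closed sessions of $i$.
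> 2. Instruct the arm $x_t\in\arg\max_{x\in\mathcal A_t}\ x^\top\hat\theta_t+\alpha_i\|x\|^2_{G_i^{-1}}$, breaking ties by a fixed rule.
> 3. Set $w_t=\min\{1,\sqrt\varepsilon/\|x_t\|_{G_i^{-1}}\}$ and $z_t=w_tx_t$.
> 4. If the open session has $\sum_s\|z_s\|^2_{G_i^{-1}}\ge\varepsilon$, or $t$ is the last round of $i$, request an upload and add the session's $\sum_sz_sz_s^\top$ to $G_i$.

The matrix $G_i$ contains only the client's own arms. Other clients help through the *labels* $\hat y_{s,t}$, which replace the client's noisy rewards by pooled forecasts of $z_s^\top\theta$. Forecasts come from three kinds of lists of rounds:

- the *own list* of client $i$ holds its rounds in time order;
- the *tier list* $j$ holds all rounds with $q(s)\le j$ in time order;
- the *snapshot list* $\tau$ holds all rounds $s<\tau$, sorted lexicographically by $(q(s),s)$.

A session is *settled* at entry $s$ of a list if its owner's first round after that session is listed before $s$. The *forecast* of $s$ in the list is
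$$z_s^\top\Big(I+\sum_uz_uz_u^\top\Big)^{-1}\sum_uz_uw_uy_u,$$
clipped to $[-1,1]$, where $u$ ranges over the rounds of settled sessions.

The rank of a session equals the rank of its owner's next round. Both label rules below therefore have the following property.

**(P)** The instruction in round $t$ is determined by the arm sets so far, the active client's earlier instructions and ranks, and the sessions of rank at most $q(t)$ closed before $t$, together with their ranks. If $q(t)=\infty$, no session is used.

### 4.2 Payment-free Incentive Mechanism

**Definition 3 (Turnover).** Let $k(m)$ be the largest number of distinct clients that can be assigned pairwise disjoint time intervals, each containing at least $m$ rounds of its client. The *turnover* of the schedule is
$$W=\max_{m\ge1}k(m)\sqrt m .$$

We always have $W\le\sqrt{NT}$, because $k(m)\le\min\{N,T/m\}$. Appendix C shows that $4W^2\ge T/\log_2(2T)$.

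For example, let $T\ge N^2$ and split the clients into $g$ equal generations. The generations come one after another, and each plays round robin for $T/g$ rounds. An interval holding $m\ge2$ rounds of one client has length at least $mN/(2g)$. Hence $k(m)\le\min\{N,2gT/(mN)\}\le\sqrt{2gT/m}$. Also $k(m)=N$ for $m=\lfloor gT/N^2\rfloor$. Thus $W=\Theta(\sqrt{gT})$.

To reach regret $\tilde O(dW)$, we give each client a partition of time adapted to the schedule. Suppose $t$ lies in an interval that starts at $\tau$. Then $\hat y_{s,t}$ is the forecast of $s$ in snapshot list $\tau$ if $s<\tau$, and in the client's own list otherwise.

**Theorem 4 (Payment-free Upper Bound).** For every schedule, cost vector and instance, there is an equilibrium without payments whose social cost is at most $O(dW\iota^2)+\Gamma$.

The proof is in Appendix C. The next theorem, proved in Appendix D, shows that turnover obstructs every mechanism.

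**Theorem 5 (Lower Bound).** Let $d\ge2$ and $m\ge d^2$. Suppose there are disjoint groups of clients $S_1,\dots,S_k$ and disjoint intervals $I_1,\dots,I_k$ such that $I_j$ contains at least $m$ rounds of $S_j$. Then there is an instance in which every equilibrium with total expected payment at most $\delta$ has regret at least
$$\frac{d\sqrt m}{80}\min\Big\{k,\Big\lfloor\log_2\frac1{80\delta}\Big\rfloor\Big\}.$$
For $\delta=0$ the minimum is $k$. The bound holds for all costs, including zero, and even if the server sees every arm and reward.

**Corollary 6 (The Price of Turnover).** If $d\ge2$ and $W>Nd+(N+\sqrt d)\sum_i(1+c_i)$, then
$$dW/80\ \le\ \mathrm{OPT}(0)\ \le\ O(dW\iota^2).$$

Indeed, $W>Nd$ forces the maximizing $m$ to exceed $d^2$, so Theorem 5 applies with singleton groups. The hypothesis also gives $\Gamma=O(dW\iota^2)$. It holds for every schedule once $T$ is large in terms of $N$, $d$ and the costs. In that regime, data alone is sufficient exactly when $W=\tilde O(\sqrt T)$.

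### 4.3 Payment-efficient Incentive Mechanism

We now allow a rare bonus. A client that has obeyed throughout receives $b$ with probability at most $\delta/(2Nb)$. In the dual problem this bonus pays for all very high ranks. The remaining ranks can be rounded at random into $J$ tiers, where $J$ is polylogarithmic in $Nb/\delta$.

Clients in one tier can share data, which removes the dependence on turnover. The label $\hat y_{s,t}$ is now the forecast of $s$ in tier list $q(s)$. If $q(t)=\infty$, all labels are $0$.

**Theorem 7 (A Vanishing Budget Suffices).** For every schedule, cost vector, instance and $\delta\in(0,1]$, there is an equilibrium with total expected payment at most $\delta$ and social cost
$$O\Big(d\sqrt T\,\iota^{3/2}\big(\iota+\log\tfrac1\delta\big)+\Gamma\Big).$$

The proof is in Appendix E. The budget holds in expectation, and the bonus is large when it is paid. Deleting the bonus gives a payment-free mechanism with the same social cost, in which the clients' best gains from deviating sum to at most $\delta$.

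Some dependence on $\log(1/\delta)$ is necessary. Suppose clients come one after another for $T/N\ge d^2$ rounds each, and $\delta\le1/160$. Apply Theorem 5 to $k=\min\{N,\lfloor\log_2(1/(80\delta))\rfloor\}$ groups of $\lfloor N/k\rfloor$ consecutive clients. The regret is $\Omega(d\sqrt{kT})$.

Table 1 summarizes the results.

| Schedule | No money | Budget $1/\mathrm{poly}(T)$ |
|---|---|---|
| Round robin | $d\sqrt T$ | $d\sqrt T$ |
| $g$ generations | $d\sqrt{gT}$ | $d\sqrt T$ |
| One client after another | $d\sqrt{NT}$ | $d\sqrt T$ |
| Arbitrary | $dW$ | $d\sqrt T$ |

*Table 1: Worst-case regret of the best equilibrium over long horizons, up to logarithmic factors.*

## 5 Conclusion

When clients value data by its effect on their own regret, money is needed only to bridge turnover, and an inverse-polynomial expected amount bridges any schedule. We leave open efficient computation, private sharing costs, forged data, and the best additive term. For extremely small budgets, our bounds also leave a gap between $\sqrt{\log(1/\delta)}$ and $\log(1/\delta)$.

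## Appendix A. Technical Lemmas

In this appendix, fix $\theta$, the arm sets and the rankings, and consider the obedient run with labels satisfying (P). Draw in advance a *reward table* $(y_t(x))_{t,x}$ with independent rows. The run is a function of this table.

**Lemma 8 (Theorem 1 of Abbasi-Yadkori et al., 2011).** Let $z_k$ be predictable, let $\zeta_k$ be conditionally centered and $1$-sub-Gaussian, and let $V\succ0$. Put $V_n=V+\sum_{k\le n}z_kz_k^\top$. With probability at least $1-\beta$, for all $n$,
$$\Big\|\sum_{k\le n}\zeta_kz_k\Big\|^2_{V_n^{-1}}\le\log\frac{\det V_n}{\det V}+2\log\frac1\beta .$$

**Lemma 9 (Loss of One Client).** Let $E_t=\sum_s(\hat y_{s,t}-z_s^\top\theta)^2$, summing as in line 1 of Algorithm 1. Then
$$C_i\le4\alpha_iH+\frac1{2\alpha_i}\sum_{t:i_t=i}\Big(\frac1N+E_t\Big)+(2+c_i)\Big(1+\frac{2H}\varepsilon\Big).$$

*Proof.* Each session has $v:=\sum_s\|z_s\|^2_{G_i^{-1}}\le2\varepsilon\le1$. Closing it raises $\log\det G_i$ by at least $\log(1+v)\ge v/2$. The total rise is at most $d\log(1+NT)\le H$. So the values $v$ sum to at most $2H$, and there are at most $1+2H/\varepsilon$ sessions.

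Each session has one upload. It also has at most one round with $w_t<1$, since such a round closes it. These account for the last term.

For the other rounds, write $\hat\theta_t-\theta=G_i^{-1}\big(\sum_sz_s(\hat y_{s,t}-z_s^\top\theta)-\theta/N\big)$. Cauchy–Schwarz gives $\|\hat\theta_t-\theta\|^2_{G_i}\le1/N+E_t$. Hence every $x$ satisfies
$$|x^\top(\hat\theta_t-\theta)|\le\alpha_i\|x\|^2_{G_i^{-1}}+\frac{1/N+E_t}{4\alpha_i}.$$
Apply this to the best arm and to $x_t$. Line 2 then gives $r_t\le2\alpha_i\|x_t\|^2_{G_i^{-1}}+(1/N+E_t)/(2\alpha_i)$. Sum over the rounds with $w_t=1$. ∎

**Lemma 10 (Forecast Error).** For each list, the expected sum over its entries of $(\text{forecast of }s-z_s^\top\theta)^2$ is at most $C_0H$, where $C_0$ is an absolute constant.

*Proof.* **Revealing the list in order.** For own lists and tier lists, both the membership of $t$ and the vector $z_t$ are determined before the reward of round $t$.

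For a snapshot list, suppose some initial entries have been revealed, with their rewards. They form an initial segment of each client's rounds, so they determine the rank of each client's next round. They therefore determine the next entry $s$. Any round $u$ in a session of rank at most $q(s)$ closed before $s$ has $q(u)\le q(s)$ and $u<s$, so it has been revealed. By (P), $x_s$ is determined, while row $s$ of the table is still fresh.

In all three cases, number the entries $k=1,2,\dots$ and pad with zeros to length $T$. Then $z_k$ is predictable. The noise $\zeta_k=w_k(y_k-x_k^\top\theta)$ is conditionally centered and $1$-sub-Gaussian, with variance at most $1$.

**Regression on all earlier entries.** Define
$$V_k=I+\sum_{l<k}z_lz_l^\top,\qquad e_k=V_k^{-1}\Big(\sum_{l<k}\zeta_lz_l-\theta\Big),\qquad f_k=z_k^\top e_k,\qquad \lambda_k=\|z_k\|^2_{V_k^{-1}}\le1 .$$
The Sherman–Morrison formula gives
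$$\|e_{k+1}\|^2_{V_{k+1}}-\|e_k\|^2_{V_k}=\frac{2\zeta_kf_k+\zeta_k^2\lambda_k-f_k^2}{1+\lambda_k}.$$
We have $\|e_1\|^2\le1$ and $\sum_k\log(1+\lambda_k)\le H$. Summing and taking expectations yields
$$\mathbb E\sum_kf_k^2\le2(1+H),\qquad \sum_k\lambda_k\le2H.\tag{1}$$

**A good event.** Apply Lemma 8 with $\beta=T^{-2}$. Along the list, it gives $\|e_k\|^2_{V_k}\le2+2(H+4\iota)\le12H$ for all $k$.

Next apply it in time order to each session, with $V=\varepsilon G$, where $G$ is the owner's matrix at the start of that session. A prefix of the session has a Gram matrix $\Delta$ with $\operatorname{tr}(G^{-1}\Delta)\le2\varepsilon$. So the log-determinant term is at most $2$, and $\varepsilon G+\Delta\preceq3\varepsilon G$. The noise sum $\xi=\sum_s\zeta_sz_s$ over the prefix therefore satisfies
$$\|\xi\|^2_{G^{-1}}\le3\varepsilon(2+4\iota)\le18\varepsilon\iota .$$
A union bound over starting rounds shows that all these bounds hold with probability at least $1-2/T$.

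**Removing unsettled sessions.** Fix $k$. Each client with an earlier entry contributes exactly one unsettled session prefix. Denote its starting matrix, Gram matrix and noise sum by $G_i,\Delta_i,\xi_i$. All earlier sessions of that client are settled.

Put $\Delta=\sum_i\Delta_i$, $\xi=\sum_i\xi_i$ and $V^\circ=V_k-\Delta$. Then $\sum_iG_i\preceq V^\circ$, and so $\Delta\preceq2\varepsilon V^\circ$. The error $e^\circ$ of the regression on settled sessions satisfies $e^\circ-e_k=(V^\circ)^{-1}(\Delta e_k-\xi)$. On the good event, Cauchy–Schwarz gives
$$\|e^\circ-e_k\|^2_{V^\circ}\le8\varepsilon^2\|e_k\|^2_{V_k}+2\sum_i\|\xi_i\|^2_{G_i^{-1}}\le96\varepsilon^2H+36N\varepsilon\iota\le132 .$$
Since $V_k\preceq2V^\circ$, the squared forecast error is at most $2f_k^2+528\lambda_k$. Outside the good event, clipping bounds it by $4$, which adds at most $8$ in expectation. Now use (1). ∎

## Appendix B. From Ranked Learning to Equilibrium

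Restrict messages to instructions and a blank symbol $\bot$, and restrict payments to $\{0,b\}$. The game is then finite. The mechanisms with expected payment at most $\delta$ under recommended play form a nonempty polytope $\Pi_\delta$.

A *deviation* of client $i$ is a stochastic matrix $M_i$ on its pure strategies: when recommended $e$, it plays $e'$ with probability $M_i(e,e')$. Let $\bar C_i(\pi)$ be its expected net loss under $\pi$. Let $\bar C_i(\pi,M_i)$ be the same quantity when it alone deviates. For $\Lambda>0$, put
$$\Phi(\pi,M)=\sum_i\big[(1+\Lambda)\bar C_i(\pi)-\Lambda\bar C_i(\pi,M_i)\big].$$

**Lemma 11 (Duality).** Suppose that for all $\Lambda$ and $M$, some $\pi\in\Pi_\delta$ has $\Phi(\pi,M)\le B$. Then $\Pi_\delta$ contains an equilibrium of social cost at most $B+\delta$.

*Proof.* The function $\Phi$ is affine in each argument. By the minimax theorem, some $\pi_\Lambda\in\Pi_\delta$ satisfies
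$$\sum_i\bar C_i(\pi_\Lambda)+\Lambda\sum_i\max_{M_i}\big[\bar C_i(\pi_\Lambda)-\bar C_i(\pi_\Lambda,M_i)\big]\le B .$$
Each maximum is nonnegative, and the first sum is at least $-\delta$. Any limit point as $\Lambda\to\infty$ therefore has all maxima equal to zero and total net loss at most $B$. ∎

**The client tree.** We use the following service rule. A client starts in service and receives instructions. When an upload is requested, it leaves service unless its history is a checkpoint. At a checkpoint, the server either *keeps* it or *drops* it. A client out of service receives only $\bot$. The server can enforce this rule because an upload reveals the history.

Form the finite tree of one client's possible histories under this rule. Arm sets, messages and rewards are chosen at *environment nodes*. Arms, uploads and the keep/drop choice are made at *decision nodes*. The next message reveals the keep/drop choice to the client. So any assignment of moves to decision nodes is a pair $(e,\mathcal K)$, consisting of a pure strategy and a set of checkpoints at which the client is kept.

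Let $v(e,\mathcal K)$ be the indicator vector of the nodes whose path agrees with these moves. A *flow* is a vector on the nodes with two properties. At an environment node, each child has the value of the node. At a decision node, the children's values sum to the value of the node. Each $v(e,\mathcal K)$ is a flow with root value $1$, and so is
$$D(e,\mathcal K)=(1+\Lambda)v(e,\mathcal K)-\Lambda\sum_{e'}M_i(e,e')\,v(e',\mathcal K).$$
Let $v^{\rm ob}$ be the flow of a client that always obeys and is always kept. Write $h^+$ for the keep-child of checkpoint $h$.

**Lemma 12 (Peeling).** There are probabilities $p_1,\dots,p_n$ summing to $1$, strategies $e_1,\dots,e_n$, and sets $\mathcal K_1\supseteq\dots\supseteq\mathcal K_n$ such that:

1. $v(e_j,\mathcal K_j)(h^+)=1$ for every $h\in\mathcal K_j$;
2. $\sum_jp_jD(e_j,\mathcal K_j)=v^{\rm ob}$.

*Proof.* We maintain a nonnegative residual flow $f$, initially $v^{\rm ob}$. In each stage, let $\mathcal K=\{h:f(h^+)>0\}$, and let $\mathcal E$ be the set of strategies satisfying condition 1 with $\mathcal K$. Choose weights $p_e\ge0$, $e\in\mathcal E$, of maximum sum subject to
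$$f':=f-\sum_ep_eD(e,\mathcal K)\ge0 .$$
The root coordinate bounds the sum, so a maximum exists. The flow $f'$ still vanishes at $h^+$ for every $h\notin\mathcal K$.

Suppose that $f'\ne0$ and $f'(h^+)>0$ for every $h\in\mathcal K$. At each decision node where $f'$ is positive, choose a child where $f'$ is positive, preferring to obey or keep. Positivity passes to ancestors, and the path to any $h^+$ consists of obeying and keeping. These choices therefore define a flow $v(e,\mathcal K)$ with $e\in\mathcal E$, supported where $f'>0$. A small further multiple of $D(e,\mathcal K)$ can then be subtracted, contradicting maximality.

So each stage either exhausts the residual or strictly shrinks $\mathcal K$. The process ends, and listing the terms stage by stage proves both conditions. The root coordinate gives $\sum_jp_j=1$. ∎

**Levels.** Apply Lemma 12 to client $i$ and split $[0,1)$ into consecutive half-open intervals of lengths $p_j$. For $U$ in the $j$-th interval, write $e_i(U)=e_j$, $\mathcal K_i(U)=\mathcal K_j$ and $D_i(U)=D(e_j,\mathcal K_j)$. By nesting, there is a number $u_i(h)$ such that $h\in\mathcal K_i(U)$ exactly when $U<u_i(h)$.

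The coordinate $D_i(U)(h^+)$ is positive for $U<u_i(h)$ by condition 1, and is zero otherwise. Condition 2 gives
$$\int_0^{u_i(h)}D_i(U)(h^+)\,dU=1.\tag{2}$$
Thus the *level* $\ell_i(h)=-\log u_i(h)$ is finite. By condition 1, it is nondecreasing along histories. Levels are deterministic once $\Lambda$ and $M$ are fixed.

**The response to $M$.** Fix $L\in(0,\infty]$. Independently of the instance's randomness, draw rankings $q_i$, thresholds $a_i>0$ and a number $Q>0$. We require that, for every client $i$ and every checkpoint $h$ of finite rank,
$$\ell_i(h)<a_i\iff q_i(h)<Q.\tag{3}$$
Put $U_i=e^{-a_i}$. The server acts as follows.

- It recommends $e_i(U_i)$ to client $i$.
- It keeps $i$ exactly at the checkpoints in $\mathcal K_i(U_i)$, which are those of level below $a_i$.
- It stores only sessions that end in a keep, and runs Algorithm 1 on them.
- It pays $b$ to $i$ if $a_i\ge L$ and $i$ is kept in its last round.

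**Lemma 13 (Value of the Response).** Suppose $a_i$ is exponential with mean $1$. Let $\tilde q_i$ be a random ranking that agrees with $q_i$ at levels below $a_i$. Suppose that $(\tilde q_i,q_{-i})$, $a_i$ and the instance's randomness are mutually independent. Let $\tilde C_i$ and $\tilde h$ be the loss and last checkpoint of $i$ in the obedient run with rankings $(\tilde q_i,q_{-i})$. Then the $i$-th term of $\Phi$ is at most
$$\mathbb E\big[\tilde C_i\,\mathbf 1\{\ell_i(\tilde h)\le L\}\big].$$

*Proof.* Let $i$ play any pure strategy while the others follow their recommendations. Use the same reward table in all runs. We claim that, while $i$ is in service, every client in service gets the instructions of the obedient run with rankings $q$.

We argue by induction on time. Suppose a client $j\ne i$ ends a session whose checkpoint in the obedient run is $h$. If $\ell_j(h)<a_j$, then $j$ has obeyed, by condition 1 of Lemma 12, and is kept. Otherwise it leaves service whether or not it obeyed. All closed sessions of $i$ were obeyed and kept, since $i$ is still in service. The stored sessions are therefore exactly the obedient run's closed sessions with level below their owner's threshold.

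A round in service with finite rank has $q(t)<Q$. By (3), every session that (P) allows it to use is stored. A round of infinite rank uses no session. This proves the claim.

The obedient runs with $q_i$ and $\tilde q_i$ agree until the first checkpoint of $i$ with level at least $a_i$. By then $i$ has left service. So $i$ receives the instructions of the run with $\tilde q_i$.

Fix that run, $\theta$, the arm sets and the table. They determine all moves at environment nodes of the client tree. For a flow $v$, let $F(v)$ be the sum of $v(\text{leaf})$ times the loss at the leaf, over the leaves consistent with those moves. If $i$ plays $e$, its loss is $F(v(e,\mathcal K_i(U_i)))$. Its payment is $b\,\mathbf 1\{U_i\le e^{-L}\}\,v(e,\mathcal K_i(U_i))(\tilde h^+)$.

The variable $U_i$ is uniform and independent of the objects just fixed. Conditionally on them, the $i$-th term of $\Phi$ is therefore
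$$\int_0^1F(D_i(U))\,dU-b\int_0^{e^{-L}}D_i(U)(\tilde h^+)\,dU .$$
The first integral is $F(v^{\rm ob})=\tilde C_i$, by linearity and Lemma 12. The second is nonnegative, and by (2) it equals $1$ when $\ell_i(\tilde h)>L$. Since $\tilde C_i\le b$, the lemma follows. ∎

## Appendix C. Proof of Theorem 4

**Classes of clients.** Process $m$ through the powers of two, from the largest one not exceeding $T$ down to $1$. For each $m$, scan the schedule. Close the current interval as soon as some unassigned client has $m$ rounds in it, and assign that client to class $m$. Let $\mathcal P_m$ be the resulting partition of $[T]$. For the first $m$, also put $\mathcal P_{2m}=\{[T]\}$.

By Definition 3, class $m$ has at most $k(m)$ clients and $|\mathcal P_m|\le k(m)+1$. A client of class $m$ was unassigned throughout the preceding scan, so it has fewer than $2m$ rounds in each interval of $\mathcal P_{2m}$. Also $|\mathcal P_{2m}|\le k(m)+1$. Every client is assigned by the end. Counting rounds gives
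$$T\le\sum_m2m\,k(m)(k(m)+1)\le4W^2\log_2(2T).$$

**Regret.** A client of class $m$ uses $\alpha_i=\sqrt m$ and the labels of Section 4.2 with partition $\mathcal P_{2m}$. Consider $I\in\mathcal P_{2m}$ starting at $\tau$. Let $\phi_{i,I}$ be the total squared forecast error on the rounds of $i$ in snapshot list $\tau$. Let $\psi_{i,I}$ be the total squared error in its own list on its rounds in $I$.

For each round $t\in I$ of client $i$, we have $E_t\le\phi_{i,I}+\psi_{i,I}$. Lemma 10 gives
$$\sum_i\mathbb E\phi_{i,I}\le C_0H\quad\text{for each }I,\qquad \sum_I\mathbb E\psi_{i,I}\le C_0H\quad\text{for each }i.$$
Summing over the rounds of a nonempty class $m$,
$$\mathbb E\sum_t\Big(\frac1N+E_t\Big)\le2m\big[(k(m)+1)(1+C_0H)+k(m)C_0H\big].$$
By Lemma 9, the class contributes $O(Hk(m)\sqrt m)=O(HW)$ beyond its share of $\Gamma$. There are $O(\iota)$ classes. For all finite rankings, the obedient run therefore has expected total loss at most $B=O(dW\iota^2)+\Gamma$.

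**Equilibrium.** Given $\Lambda$ and $M$, use the response with $L=\infty$ and $q_i=\ell_i$. Let $a_1=\dots=a_N=Q$ be a single exponential variable of mean $1$. Then (3) holds and nothing is paid. Lemma 13 with $\tilde q_i=q_i$ gives $\Phi\le B$. Lemma 11 with $\delta=0$ finishes the proof. ∎

## Appendix D. Proof of Theorem 5

We add a safe arm to the usual hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24). As in incentivized exploration, the amount of exploration can then grow only geometrically.

**Instance.** Put $d'=d-1$, $\gamma=1/(10\sqrt m)$ and $\mu=d'\gamma/2\le1/20$. Draw $\sigma$ uniformly from $\{\pm1\}^{d'}$ and let
$$\theta=\sqrt2\,(\gamma\sqrt{d'}\,\sigma,\,-\mu),\qquad x_v=\tfrac1{\sqrt2}\,(v/\sqrt{d'},\,1)\quad\text{for }v\in\{\pm1\}^{d'}.$$
Then $\|x_v\|=1$, $\|\theta\|^2=10\mu^2\le1$, and $x_v^\top\theta=\gamma v^\top\sigma-\mu\in[-3\mu,\mu]$. Rewards are $\pm1$.

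Number the intervals in time order, and designate $m$ rounds of $S_j$ in $I_j$. These rounds offer the safe arm $0$ and all risky arms $x_v$. Every other round offers only $0$. In a designated round, the safe arm has regret $\mu$.

Let $n_j$ be the expected number of risky pulls by $S_j$, and put $\bar n_j=n_1+\dots+n_j$. Let $\delta_j$ be the expected payment to $S_j$.

**Information.** Fix $t\in I_j$. Let $\mathcal F_t$ contain the randomness of all players and all earlier arms and rewards. Put $\hat\sigma=\mathbb E[\sigma\mid\mathcal F_t]$.

Flipping $\sigma_l$ changes the mean of a risky arm by $2\gamma$. The KL divergence between the two reward laws is at most $4\gamma^2/(1-9\mu^2)\le5\gamma^2$. Safe pulls carry no information. Independence of the coordinates and the chain rule give
$$I(\sigma_l;\mathcal F_t)\le I(\sigma_l;\mathcal F_t\mid\sigma_{-l})\le5\gamma^2\bar n_j .$$
By Pinsker's inequality, $\mathbb E\hat\sigma_l^2\le10\gamma^2\bar n_j$. So $Y=\gamma\|\hat\sigma\|_1$ satisfies $\mathbb EY^2\le40\mu^2\gamma^2\bar n_j$.

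**Participation.** Given $\mathcal F_t$, a risky pull has mean at most $Y-\mu\le-\mu/2+Y^2/(2\mu)$. The expected total reward of $S_j$ is therefore at most
$$-\frac{\mu n_j}2+20m\mu\gamma^2\bar n_j=-\frac{\mu n_j}2+\frac{\mu\bar n_j}5 .$$
Each client can get expected reward $0$ at no cost by always pulling the safe arm and never uploading. In equilibrium, the displayed quantity plus $\delta_j$ is thus nonnegative. This gives $n_j\le\bar n_j/2+2\delta_j/\mu$, and hence
$$\bar n_j\le2\bar n_{j-1}+4\delta_j/\mu,\qquad\text{so}\qquad \bar n_j\le2^{j+1}\delta/\mu .$$

If $80\cdot2^j\delta\le1$, then $n_j\le1/(40\mu)\le m/2$, because $m\mu=d'\sqrt m/20\ge1/20$. Each such group has regret at least $(m-n_j)\mu\ge d\sqrt m/80$. Summing over these groups proves the theorem. ∎

## Appendix E. Proof of Theorem 7

Put $L=\iota+\log(1/\delta)$, $\rho=2L\iota$ and $J=\lceil3\rho L\rceil$. Use $\alpha_i=T_i\sqrt{J/T}$ and the labels of Section 4.3.

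**Regret.** Fix rankings with values in $\{0,\dots,J,\infty\}$. In the obedient run, let $X_i=C_i$ if the last checkpoint of $i$ has finite rank, and $X_i=0$ otherwise. Let $\phi_i$ be the total squared forecast error on the finite-rank rounds $s$ of client $i$, each forecast in tier list $q(s)$.

Lemma 10 applied to the $J+1$ tier lists gives $\sum_i\mathbb E\phi_i\le(J+1)C_0H$. In every round of $i$ with finite rank, $E_t\le\phi_i$. Lemma 9 yields
$$\mathbb E\sum_iX_i\le4H\sqrt{JT}+\tfrac12\sqrt{T/J}\,\big(1+(J+1)C_0H\big)+\Gamma=:B_0.\tag{4}$$

**Random tiers.** Fix $\Lambda$ and $M$, and hence the levels. Give each client an independent Poisson process of *marks* on $(0,\infty)$ with rate $\rho$. If $\ell_i(h)\le L$, let $q_i(h)$ be the number of marks of $i$ in $[0,\ell_i(h)]$. Otherwise let $q_i(h)=\infty$.

Independently draw $Q\in\{1,2,\dots\}$, geometric with success probability $1/\rho$. Let $a_i$ be the $Q$-th mark of client $i$. Then (3) holds.

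To analyze client $i$, realize $Q$ as follows. Color each of its marks red with probability $1/\rho$ and blue otherwise, and let $Q$ be the index of the first red mark. This gives the correct joint law. The red and blue marks are independent Poisson processes with rates $1$ and $\rho-1$. So $a_i$ is exponential with mean $1$, and it is independent of the blue marks and of the other clients' marks.

Define $\tilde q_i$ like $q_i$, counting only blue marks. No red mark lies below $a_i$, so Lemma 13 applies. It gives
$$\Phi\le\sum_i\tilde{\mathbb E}_iX_i,$$
where $\tilde{\mathbb E}_i$ denotes expectation when the marks of client $i$ have rate $\rho-1$ and all others have rate $\rho$.

**Monetary incentive cost.** Client $i$ is paid only if $a_i\ge L$. The expected total payment is at most $Nbe^{-L}=\delta/2$, so the response lies in $\Pi_\delta$.

**Change of measure.** The obedient run depends on the marks only through those in $[0,L]$. Let $n_j$ be their number for client $j$. On this interval, the density of $\tilde{\mathbb P}_i$ with respect to the original law is
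$$e^L(1-1/\rho)^{n_i}\le e^{L-n_i/\rho}.$$
This is at most $e^2$ when $n_i\ge\rho(L-2)$.

Under $\tilde{\mathbb P}_i$, the count $n_i$ is Poisson with mean $(\rho-1)L$. Since $\rho\ge L$, this mean exceeds $\rho(L-2)$ by at least $\rho$. The Poisson Chernoff bounds give
$$\tilde{\mathbb P}_i\big(n_i<\rho(L-2)\big)\le e^{-\rho/(2L)}=e^{-\iota},\qquad \tilde{\mathbb P}_i\big(\max_jn_j>J\big)\le Ne^{(e-1)\rho L-J}\le e^{-\iota}.$$
We have $X_i\le b$ and $2Nbe^{-\iota}=1$. Applying (4) conditionally on the marks,
$$\Phi\le1+e^2\,\mathbb E\Big[\mathbf 1\{\max_jn_j\le J\}\sum_iX_i\Big]\le1+e^2B_0 .$$

This bound does not depend on $\Lambda$ or $M$. Lemma 11 gives an equilibrium in $\Pi_\delta$ with social cost at most $2+e^2B_0$. Finally, $J=O(L^2\iota)$, so $B_0=O(d\iota^{3/2}L\sqrt T)+\Gamma$. ∎

## Appendix F. Notation Table

| Notation | Meaning |
|---|---|
| $c_i,\ C_i$ | upload cost and total loss of client $i$ |
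| $\delta,\ b$ | expected budget and size of the bonus |
| $\iota,\ H,\ \varepsilon,\ \Gamma$ | logarithmic factor, $d\iota$, session threshold, additive term |
| $k(m),\ W$ | number of successive clients at scale $m$, and turnover |
| $G_i,\ z_t,\ \hat y_{s,t}$ | client's Gram matrix, weighted arm, label |
| $q_i(h),\ q(t)$ | rank of a checkpoint and of a round |
| $M_i,\ \Lambda,\ \Phi$ | deviation, its multiplier, Lagrangian |
| $\ell_i(h),\ a_i$ | level of a checkpoint, and threshold for keeping client $i$ |
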